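\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Broken ergodicity in crowded grand-canonical minority games with score discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exponential discounting of scores has been thought to make the conventional, non-spherical grand-canonical minority game ergodic. We prove that it does not, when the thermodynamic limit precedes the long-time limit. Let $n$ be the number of speculators per information pattern, $0<\rho\le1$ the memory-loss rate and $\eps>0$ the disincentive to trade. As $n\to\infty$ there is a discontinuous transition at $\eps_c=\rho n/(b\sqrt{2\pi e})$. Here $b=1+\sqrt{1+2\rho}$ for the on-line game with logit choice at any finite learning rate $\Gamma\ge1$, and $b=2-\rho$ for the deterministic batch game. For fixed $\eps/\eps_c<1$, some initial scores lead to a volatility $O(\log^4n)$ and others to an explicit multiple of $n^2$. For fixed $\eps/\eps_c>1$, all the starts we consider lead to the former. We also show, for the on-line game with any $n$, $\eps$, $\rho>0$ and finite $\Gamma$, that whenever the volatility converges, the stationary state obeys three explicit scalar equations and has positive predictability. Convergence is proved for slow learning, and for both coexisting states in part of the coexistence region.
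\end{abstract}

\section{Introduction}

Forgetting ought to make a game simpler. Agents who discount past payoffs lose their initial opinions exponentially fast, and one expects a single stationary state. Yet discounting defeats the standard methods for the minority game (MG) \cite{cz} and its grand-canonical version (GCMG) \cite{gcmg}, because it removes both the frozen agents and the cost function on which they rely. The solution of the discounted game was posed as a challenge in \cite{challenge,finitemem}. These papers concluded that discounting restores ergodicity. They also found that it provokes violent fluctuations in crowded markets. Bladon, Richardson and Galla \cite{brg} made progress by imposing a spherical constraint. For homogeneous agents they found ergodicity breaking and efficiency only when memory loss and the disincentive to trade both vanish, and they proposed their model as a step towards the non-linear game.

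Our aim is to treat the non-linear game itself, rigorously. Throughout, the system size tends to infinity before the time does. The main result is that a crowded market with discounting is not ergodic. With many speculators per pattern, a calm and a turbulent state coexist below an explicit threshold, at which the turbulent state disappears discontinuously. We prove this for the on-line game with logit choice (Theorem \ref{th:phase}) and for the deterministic batch game from which \cite{brg} starts (Theorem \ref{th:batch}).

We also derive exact equations for the volatility and predictability of the on-line game, valid whenever the volatility converges (Theorem \ref{th:state}). The reason is simple. Written in terms of the discounted bids on each pattern, the game is macroscopically a gradient diffusion in a convex potential, and discounting only adds a quadratic term to that potential. The temperature is half the volatility, and this feedback can have more than one fixed point.

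The closest earlier result is that of Challet, De Martino and Marsili \cite{simple}. They found a discontinuous instability caused by discounting in a model of two groups of identical agents, without information patterns or disorder. For the MG without discounting, the diffusion at a self-consistent temperature and its Gibbs law were proposed by Marsili and Challet \cite{mc}, on the basis of an approximation that they left unproved; see also \cite{ch}. Our reduction to a diffusion uses the discretisation method of \cite{ccm}. It also uses an observation made for least-squares stochastic gradient descent \cite{ppap,fw}: a linear recursion feels only two moments of the sampling noise. The Gibbs measure that arises is of Shcherbina--Tirozzi type \cite{st}, and we evaluate it by the usual cavity argument, as in \cite{bcps}.

The paper is organised as follows. Section \ref{sec:def} defines the model, and Section \ref{sec:macro} develops its macroscopic theory. The phase behaviour of the on-line game is established in Section \ref{sec:phase} and that of the batch game in Section \ref{sec:batch}. The last section lists what remains open.

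\section{Definition of the model}\label{sec:def}

There are $P$ information patterns, $N_s=\lfloor nP\rfloor$ speculators and $\lfloor n_pP\rfloor$ producers, with $n>0$ (usually written $n_s$) and $n_p\ge0$. The strategies $R_i^\mu$ are independent uniform signs. Let $a$ be the $N_s\times P$ matrix with entries $R_i^\mu/\sqrt P$ and rows $a_i$. Let $\omega_\mu$ be the sum of $R_i^\mu/\sqrt P$ over the producers.

In round $\ell$ of the on-line game a pattern $\mu=\mu(\ell)$ is drawn uniformly. Independently of the others, speculator $i$ trades ($\nu_i=1$) with probability $f(u_i(\ell))$ and otherwise abstains ($\nu_i=0$). Here $f(u)=(1+e^{-\Gamma u})^{-1}$ and $0<\Gamma<\infty$. The bid is $A(\ell)=\omega_\mu+\sum_ia_{i\mu}\nu_i$, and the scores are updated as in \cite{finitemem}:
\begin{equation}
u_i(\ell+1)=(1-\rho/P)\,u_i(\ell)-a_{i\mu}A(\ell)-\eps/P,\qquad u_i(0)=u_0 .
\end{equation}
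We assume $\rho>0$ and put $\theta=\eps/\rho$.

Scalar functions act on vectors entrywise. The vector of mean bids is $\bar A=\omega+a^Tf(u)$. At time $t$, which means round $\lfloor tP\rfloor$, the volatility is the conditional second moment of the bid,
\[
\sigma_P(t)^2=\frac1P\Big(|\bar A|^2+\sum_if(u_i)(1-f(u_i))\Big).
\]
The predictability is
\[
H=\lim_{t\to\infty}\lim_{P\to\infty}\frac1P\Big|\frac1t\int_0^t\bar A(t')\,dt'\Big|^2 .
\]
Limits as $P\to\infty$ are taken in probability.

We now change variables. Let $x(0)=0$ and $x(\ell+1)=(1-\rho/P)x(\ell)-A(\ell)\mathbf e_{\mu(\ell)}$ in $\mathbb R^P$. Then $u_i=a_i\cdot x-\vartheta(t)+O(1/P)$, where
\[
\vartheta(t)=\theta-(\theta+u_0)e^{-\rho t}.
\]
With $F(u)=\Gamma^{-1}\log(1+e^{\Gamma u})$, so that $F'=f$, define
\begin{equation}
V_t(x)=\omega\cdot x+\sum_iF(a_i\cdot x-\vartheta(t)),\qquad
U_t(x)=\Big(\nabla V_t(x),\ \sqrt{f(1-f)}\,(ax-\vartheta(t))\Big).
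\end{equation}
Up to negligible errors, $\bar A=\nabla V_t(x)$ and $\sigma_P^2=|U_t(x)|^2/P$. The function $V_t$ is convex, with Hessian $\cH=a^T\mathrm{diag}(f'(u_i))\,a$. We omit the index $t$ where convenient.

\section{Macroscopic theory}\label{sec:macro}

In this section constants may depend on all model parameters, but not on $P$. The expectation $\E$ includes the disorder. We use freely that $\|a\|\to1+\sqrt n$ and $|\omega|^2/P\to n_p$, with all moments bounded. When these two quantities are bounded,
\begin{equation}\label{eq:lip}
|U_t(x)|\le C\sqrt P,\qquad |U_t(x)-U_{t'}(x')|\le C\big(|x-x'|+\sqrt P\,|t-t'|\big).
\end{equation}

\subsection{Reduction to a diffusion}

By \emph{Gaussian disorder} we mean independent entries $a_{i\mu}\sim N(0,1/P)$ and $\omega_\mu\sim N(0,n_p)$. A \emph{schedule} is a bounded, piecewise continuous function $s(t)\ge0$. For Gaussian disorder and a Brownian motion $B$ in $\mathbb R^P$, consider
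\begin{equation}\label{eq:sde}
dX_t=-\big(\rho X_t+\nabla V_t(X_t)\big)dt+s(t)\,dB_t,\qquad X_0=0 .
\end{equation}

\begin{proposition}\label{pr:limit}
For every schedule, $|U_t(X_t)|^2/P$ and all inner products among the vectors $X_t/\sqrt P$ and $\nabla V_{t'}(X_{t'})/\sqrt P$ have deterministic limits. Denote the limits of
\[
\frac{|U_t(X_t)|^2}P,\qquad\frac{|X_t|^2}P,\qquad\frac{X_t\cdot\nabla V_t(X_t)}P,\qquad\frac{\nabla V_t(X_t)\cdot\nabla V_{t'}(X_{t'})}P
\]
by $S[s](t)^2$, $r(t)^2$, $w(t)$ and $\Xi(t,t')$.

In the on-line game $\sigma_P(t)$ converges to a deterministic schedule $\sigma(t)$ with $\sigma=S[\sigma]$. Moreover $\bar A(t)\cdot\bar A(t')/P$ converges to the function $\Xi(t,t')$ of this schedule.
\end{proposition}

We need the following case of the state evolution theorem of Han \cite[Section 3]{han}. Let $a$ be binary or Gaussian. Attach to each pattern a finite vector of marks, independent of $a$. Assume that the marks are $O(\log P)$ with probability tending to one, and that their empirical moments converge to those of a random vector. For finitely many $k$, let
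\begin{equation}\label{eq:gfom}
y^k=ax^k,\qquad \hat y^k=a^Tf_k(y^k),\qquad x^{k+1}_\mu=c\,x^k_\mu+\gamma^k_\mu\hat y^k_\mu+\tilde\gamma^k_\mu .
\end{equation}
Here $x^0$ is a constant vector, $\gamma^k$ and $\tilde\gamma^k$ are among the marks, and the $f_k$ are smooth and bounded with bounded derivatives. Then empirical averages of Lipschitz functions of $(y_i^k)_k$, and of quadratic polynomials in $(x^k_\mu,\hat y^k_\mu)_k$ and the marks, converge to the corresponding expectations for a scalar process. In that process $X^k$ obeys the last recursion in (\ref{eq:gfom}), and
\begin{equation}\label{eq:se}
Y^k=\eta^k+\sum_{j<k}\E\Big[\frac{\partial X^k}{\partial\xi^j}\Big]f_j(Y^j),\qquad
\hat Y^k=\xi^k+n\sum_{j\le k}\E\Big[\frac{\partial f_k(Y^k)}{\partial\eta^j}\Big]X^j .
\end{equation}
The sequences $\eta$ and $\xi$ are centred Gaussian and independent of the marks, with $\E\eta^k\eta^j=\E X^kX^j$ and $\E\xi^k\xi^j=n\E f_k(Y^k)f_j(Y^j)$. (In \cite{han} the marks are held fixed. Since the recursion for $x$ is affine, they enter the coefficients only through finitely many empirical moments.)

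\begin{proof}[Proof of Proposition \ref{pr:limit}]
Fix a finite horizon, and restrict expectations to disorder for which (\ref{eq:lip}) holds.

\emph{Step 1: decision noise.} Condition on the disorder, the past and $\mu(\ell)$. Then $A(\ell)-\bar A_{\mu(\ell)}$ is a sum of independent centred terms bounded by $P^{-1/2}$. Its variance is $v(\ell)=P^{-1}\sum_if(1-f)(u_i)\le n/4$. By Lindeberg's theorem and a quantile coupling, it equals $\sqrt{v(\ell)}\,g_\ell$ up to a uniformly vanishing mean square error, with $g_\ell$ conditionally standard normal. The pairs $(\mu(\ell),g_\ell)$ are therefore independent of each other and of the disorder.

\emph{Step 2: blocks.} Divide the rounds into blocks of length $\lfloor\delta P\rfloor$. Let $\beta^k_\mu\in\{0,1\}$ indicate whether $\mu$ is drawn in block $k$. If it is, let $g^k_\mu$ be the variable $g_\ell$ of its first occurrence. Define $x^0=0$ and
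\begin{equation}\label{eq:G}
x^{k+1}_\mu=(1-\rho\delta)x^k_\mu-\beta^k_\mu\big(\bar A^k_\mu+\sqrt{v_k}\,g^k_\mu\big),\qquad \bar A^k=\nabla V_{k\delta}(x^k).
\end{equation}
Here $v_k$ is the limit of $P^{-1}\sum_if(1-f)$ at $x^k$, which exists inductively by state evolution. In the limiting law of the marks, $\omega\sim N(0,n_p)$, the $g^k$ are standard normal, and the $\beta^k$ are Bernoulli with mean $p=1-e^{-\delta}$. All are independent.

Let $\tilde x(\ell)$ carry out (\ref{eq:G}) round by round. It spreads the discount evenly over the block and credits the bid $\bar A^k_\mu+\sqrt{v_k}g^k_\mu$ at the first occurrence of $\mu$. For any scalars $D_\ell$ determined by the end of round $\ell$, the conditional mean of $D_\ell\mathbf e_{\mu(\ell)}$ has squared norm at most $\E[D_\ell^2\mid\text{past}]/P$. Separating drift and martingale gives, for a sum over at most $tP$ rounds,
\begin{equation}\label{eq:mart}
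\E\Big|\sum_\ell D_\ell\mathbf e_{\mu(\ell)}\Big|^2\le2(1+t)\sum_\ell\E D_\ell^2 .
\end{equation}
In particular $\E|x^k|^2\le CP$, and $\E|\tilde x(\ell)-x^k|^2\le C\delta P$ within block $k$.

Now let $D_\ell$ be the true bid minus the credited one, and let $d_\ell=\E|x(\ell)-\tilde x(\ell)|^2/P$. Given $x^k$, the disorder and $\mu(\ell)$, the pattern has already occurred in the block with probability at most $\delta$. Step 1 and (\ref{eq:lip}) thus give $\E D_\ell^2\le C(d_\ell+\delta)+o(1)$. By (\ref{eq:mart}), and Cauchy--Schwarz for the discount terms,
\[
d_\ell\le\frac CP\sum_{\ell'<\ell}(d_{\ell'}+\delta)+o(1).
\]
Gronwall's lemma gives $d_\ell\le C\delta+o(1)$. So the observables of the game are asymptotically within $O(\sqrt\delta)$ of constants. As $\delta$ is arbitrary, they have deterministic limits. The limit $\sigma(t)$ is bounded and continuous by (\ref{eq:lip}) and (\ref{eq:mart}).

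\emph{Step 3: only two moments matter.} Write the scalar process of (\ref{eq:G}) as
\[
X^{k+1}=(1-\rho\delta)X^k-p\bar A^k+m^k,\qquad m^k=-(\beta^k-p)\bar A^k-\beta^k\sqrt{v_k}\,g^k,
\]
where $\bar A^k=\omega+\hat Y^k$. By (\ref{eq:se}), $(X,\bar A)$ is a deterministic linear function of $(\omega,\xi,m)$. Given $\omega$, $\xi$ and the earlier marks, both $m^k$ and $\partial m^k/\partial\xi^j$ have mean zero. Hence the $m^k$ are uncorrelated with each other and with $(\omega,\xi)$, and they do not contribute to the mean responses. Their variances are $s_k^2=p(1-p)\E(\bar A^k)^2+pv_k$.

By induction on $k$, all covariances and coefficients in (\ref{eq:se}) therefore coincide with those of the scheme
\begin{equation}\label{eq:L}
x^{k+1}=(1-\rho\delta)x^k-p\nabla V_{k\delta}(x^k)+s_k\delta^{-1/2}\big(B_{(k+1)\delta}-B_{k\delta}\big),
\end{equation}
in which we may take the disorder to be Gaussian.

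By Step 2, $s_k\delta^{-1/2}=\sigma(t)+O(\sqrt\delta)$ throughout block $k$. So (\ref{eq:L}) is a consistent Euler scheme for (\ref{eq:sde}) with $s=\sigma$. By (\ref{eq:lip}) and Gronwall's lemma, its mean square error per coordinate vanishes as $\delta\to0$, uniformly in $P$. This proves the statements about the game. For a general schedule, apply state evolution to (\ref{eq:L}) with $s_k=\sqrt\delta\,s(k\delta)$ and let $\delta\to0$.
\end{proof}

We record some consequences. Since $\rho>0$ and $\nabla V$ is bounded, all moments of $|X_t|/\sqrt P$ are bounded uniformly in $P$ and $t$. So the limits for the diffusion also hold in mean, and $S[s]$ is uniformly continuous on $[0,\infty)$. By Chebyshev's inequality a positive fraction of the scores lies in a fixed interval, so $\E|U_t(X_t)|^2/P$ is bounded away from zero. Finally, It\^o's formula gives
\begin{equation}\label{eq:ito}
(r^2)'=s^2-2\rho r^2-2w
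\end{equation}
at continuity points of $s$. It also shows that $|X_t|^2/P\to r(t)^2$ uniformly on bounded intervals.

\subsection{Stationary states}

Let $Z$ be standard normal. Given $q,\Delta,T>0$, write $\avg\cdot$ for the average over $y\in\mathbb R$ with weight
\begin{equation}\label{eq:site}
\exp\Big(-\frac{(y-\sqrt q\,Z)^2}{2\Delta}-\frac{F(y-\theta)}T\Big).
\end{equation}
Inside this average, $f$ and $f'$ are evaluated at $y-\theta$.

\begin{theorem}\label{th:state}
Let $n,\rho>0$, $n_p\ge0$, $0<\Gamma<\infty$ and $\eps,u_0\in\mathbb R$. Suppose that $\sigma(t)\to\sigma$ as $t\to\infty$. Then $T=\sigma^2/2$ is positive, and there are $q,\Delta>0$ such that
\begin{align}
T&=\rho\Delta+n\,\E\big[\avg{yf}-\avg y\avg f\big],\label{eq:s1}\\
q&=(\Delta/T)^2\big(n_p+n\,\E\avg f^2\big),\label{eq:s2}\\
\sigma^2&=(T+\Gamma^{-1})\,n\,\E\avg{f'}+\rho^2(q+\Delta)-\rho T.\label{eq:s3}
\end{align}
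The predictability exists and equals $H=\rho^2q>0$.
\end{theorem}

\begin{proof}
Positivity of $\sigma$ was noted above. Let $V$ be the potential with $\vartheta=\theta$ and Gaussian disorder, and let
\[
\pi(dx)\propto\exp\big(-(\tfrac\rho2|x|^2+V(x))/T\big)\,dx .
\]
Let $X^*$ be the stationary diffusion with potential $V$ and constant amplitude $\sigma$, whose law is $\pi$. Drive it and the diffusion $X$ with schedule $\sigma(\cdot)$ by the same Brownian motion. Convexity gives
\[
\frac d{dt}\E|X-X^*|^2\le-\rho\,\E|X-X^*|^2+CP\big(|\vartheta(t)-\theta|^2+|\sigma(t)-\sigma|^2\big).
\]
Thus $\E|X_t-X_t^*|^2/P\to0$ as $t\to\infty$, uniformly in $P$.

Restart a second stationary copy at time $t$ from an independent sample of $\pi$. It approaches $X^*$ at rate $\rho$. So for large $t$ and $t'-t$, the pair $(X_t,X_{t'})$ is close in mean square per coordinate to two independent samples $(x,x')$ of $\pi$.

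The measure $\pi$ satisfies a Poincar\'e inequality with constant $T/\rho$ \cite{bl}. Hence $|x|^2/P$ and $x\cdot x'/P$ have variance $O(1/P)$ under $\pi\otimes\pi$. By Proposition \ref{pr:limit} they, and their $\pi$-averages, converge to constants, which we call $q+\Delta$ and $q$. In the same way $\sigma^2=\lim\E\,\pi(|U|^2)/P$. Integration by parts gives $\pi(\nabla V)=-\rho\,\pi(x)$. It follows that $\Xi(t,t')\to\rho^2q$ as $t,t'-t\to\infty$, and so $H=\rho^2q$.

Next remove speculator $1$, obtaining a measure $\pi^{(1)}$ independent of $a_1$. The drift changes by at most $|a_1|$. Running both diffusions with the same noise therefore couples $\pi$ and $\pi^{(1)}$ within distance $|a_1|/\rho$, so they have the same limiting overlaps.

Given samples $x^1,\dots,x^k$ of $\pi^{(1)}$, the variables $a_1\cdot x^j$ are Gaussian with covariances $x^j\cdot x^l/P$. For bounded continuous $\psi_j$ and further independent normals $Z_j$, this gives
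\[
\E\prod_j\pi^{(1)}\big(\psi_j(a_1\cdot x)\big)\longrightarrow\E\prod_j\psi_j(\sqrt q\,Z+\sqrt\Delta\,Z_j).
\]
These moments determine the joint limit law of the cavity averages. Reweighting by the bounded positive function $e^{-F/T}$ shows that $\pi$-averages of functions of $a_1\cdot x$ converge jointly in law to the averages (\ref{eq:site}). For now, (\ref{eq:site}) is read as a point mass if $\Delta=0$. Functions of linear growth are allowed, because $\E\,\pi((a_1\cdot x)^2)=\E\,\pi(|ax|^2)/N_s\le C$.

The equations now follow from integration by parts. The identity
\[
\pi\big((x-\pi(x))\cdot(\rho x+\nabla V)\big)=TP
\]
gives (\ref{eq:s1}), which excludes $\Delta=0$.

Multiply $\rho\,\pi(x)+\pi(\nabla V)=0$ by $\pi(x)/P$. Gaussian integration by parts gives $\E\,\omega\cdot\pi(x)/P\to-n_p\Delta/T$, so
\[
\rho q-n_p\Delta/T+n\,\E\avg y\avg f=0 .
\]
From (\ref{eq:site}) we have $\avg y=\sqrt qZ-(\Delta/T)\avg f$ and $\E\sqrt qZ\avg f=(q/\Delta)\E[\avg{yf}-\avg y\avg f]$. Inserting these and (\ref{eq:s1}) yields (\ref{eq:s2}), whence $q>0$.

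Lastly, $|\nabla V|^2=(\nabla V-\rho x)\cdot(\nabla V+\rho x)+\rho^2|x|^2$, so
\[
\pi(|\nabla V|^2)=T\pi(\tr\cH)-\rho TP+\rho^2\pi(|x|^2).
\]
Since $\tr\cH=\sum_if'(u_i)|a_i|^2$ and $f(1-f)=f'/\Gamma$, this gives (\ref{eq:s3}).
\end{proof}

Thus no such stationary state is efficient, as was found for the spherical model with uniform memory loss in \cite{brg}.

\subsection{A criterion for convergence}

For the diffusion with schedule $s$, put $u_i=a_i\cdot X_t-\vartheta(t)$ and $c_i=a_i\cdot\nabla V_t(X_t)+\frac12-f(u_i)$. Define
\[
\cK_P=\frac1P\,\E\sum_if'(u_i)c_i^2,\qquad\cK[s](t)=\limsup_{P\to\infty}\cK_P .
\]

\begin{lemma}\label{le:conv}
Suppose that $\sigma(t)$ lies in a compact interval $I\subset[0,\infty)$ for $t\ge t_0$. Call a schedule admissible if it equals $\sigma$ up to $t_0$ and takes values in $I$ afterwards. Suppose that for some $\kappa<2$,
\[
\cK[s](t)\le\kappa\,S[s](t)^2\qquad\text{for all admissible $s$ and all $t\ge t_0$.}
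\]
Then $\sigma(t)$ converges. In particular it converges whenever $\Gamma\,[(1+\sqrt n)^2+1]<8$.
\end{lemma}

\begin{proof}
Fix $\tau>0$. Let $d(t)=\sigma(t+\tau)-\sigma(t)$ for $t>t_0$, and $d=0$ before. The schedules $\sigma+\gamma d$, $0\le\gamma\le1$, are admissible. The derivative $v=\partial X/\partial\gamma$ vanishes at $t_0$ and solves $dv=-(\rho+\cH)v\,dt+d(t)\,dB$. Write $\|d\|^2=\int_{t_0}^{t_1}e^{\rho t}d(t)^2dt$. It\^o's formula for $e^{\rho t}|v|^2$ gives
\[
\frac2P\int_{t_0}^{t_1}e^{\rho t}\,\E\,v\cdot\cH v\,dt\le\|d\|^2 .
\]

Let $S_P^2=\E|U_t(X_t)|^2/P$. Then $S_P\,\partial_\gamma S_P=P^{-1}\E\sum_if'(u_i)\,c_i\,(a_i\cdot v)$, and Cauchy--Schwarz gives
\[
(\partial_\gamma S_P)^2\le\frac{\cK_P}{S_P^2}\,\frac{\E\,v\cdot\cH v}P .
\]
Both factors on the right are bounded uniformly in $P$, $\gamma$ and $t\le t_1$. Integrate over $\gamma$ and $t$, and let $P\to\infty$. Since $S[\sigma]=\sigma$, dominated convergence gives
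\[
\|S[\sigma+d]-\sigma\|\le\sqrt{\kappa/2}\,\|d\| .
\]

Now compare the diffusion with schedule $\sigma+d$ at time $t$ and that with schedule $\sigma$ at time $t+\tau$. For $t>t_0$ their noise amplitudes agree and their thresholds differ by $O(e^{-\rho t})$. Coupling their noises gives $|S[\sigma+d](t)-\sigma(t+\tau)|\le C(1+t)e^{-\rho t}$. Hence $\|d\|\le\sqrt{\kappa/2}\,\|d\|+C$, with $C$ independent of $\tau$ and $t_1$. Therefore $\int_t^{t+1}d^2\le Ce^{-\rho t}$ uniformly in $\tau$. As $\sigma$ is uniformly continuous, it is Cauchy.

For the last claim, the bounds $f'=\Gamma f(1-f)\le\Gamma/4$ and Cauchy--Schwarz give $\sum_if'(u_i)c_i^2\le\frac\Gamma4(\|a\|^2+1)|U|^2$.
\end{proof}

\section{Phase diagram of the on-line game}\label{sec:phase}

Let $\varphi$ be the standard normal density, so that $\varphi(1)=1/\sqrt{2\pi e}$. Put
\begin{equation}\label{eq:crit}
b=1+\sqrt{1+2\rho},\qquad\eps_c=\frac{\rho\,n}{b\sqrt{2\pi e}},\qquad\eps=\lambda\eps_c .
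\end{equation}
Then $\theta=\lambda n\varphi(1)/b$. For $0<\lambda<1$, let $z\in(0,1)$ be the unique root of
\begin{equation}\label{eq:z}
z\varphi(z)=\lambda\varphi(1).
\end{equation}

\begin{theorem}\label{th:phase}
Fix $n_p\ge0$ and $\lambda>0$ with $\lambda\ne1$. There are $C$ and $n_0$, depending only on $n_p$ and $\lambda$, such that the following holds for all $n\ge n_0$, $0<\rho\le1$ and $1\le\Gamma<\infty$.
\begin{enumerate}
\item[(a)] \emph{Calm state.} If $\lambda>1$ and $u_0$ is arbitrary, or if $\lambda<1$ and $-2\theta\le u_0\le-\theta/2$, then
\[
\limsup_{t\to\infty}\sigma(t)^2\le C\log^4n .
\]
\item[(b)] \emph{Turbulent state.} If $\lambda<1$ and $u_0=0$, then every limit point of $\sigma(t)^2$ as $t\to\infty$ equals
\[
\Big(\frac{e^{-z^2}}{2\pi}+o(1)\Big)n^2 ,
\]
where $o(1)\to0$ as $n\to\infty$, uniformly in $\rho$ and $\Gamma$.
\item[(c)] \emph{Convergence.} Suppose also that $\Gamma\le\sqrt n$. In case (a), $\sigma(t)$ converges if $n_p>0$ and $\rho\ge(\log n)^3/n$. In case (b), $\sigma(t)$ converges if $\lambda\le0.97$ or if $\rho\le1-z^2$.
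\end{enumerate}
\end{theorem}

So for tabula rasa starts, the limiting value of $\sigma^2/n^2$ jumps from $1/(2\pi e)$ to $0$ as $\lambda$ increases through $1$. Where both parts of (c) apply, the game converges to two different solutions of (\ref{eq:s1})--(\ref{eq:s3}) at the same parameter values. Both have $H>0$.

From now on $L=\log n$, and $c,C$ are positive constants depending only on $n_p$ and $\lambda$. The symbol $o(\cdot)$ refers to $n\to\infty$, taken after $P\to\infty$, unless we say otherwise.

\subsection{The radial equation}

For $r\ge0$ and $\vartheta\in\mathbb R$, define
\[
m=n\,\E\big[Zf(rZ-\vartheta)\big],\qquad M=n\,\E f(rZ-\vartheta),\qquad\cE=C\big(L\sqrt M+L^{3/2}\big).
\]
Let $\Theta(u)=1_{u>0}$. Then $f(y-\vartheta)=\E\,\Theta(y-\tau)$, where $\tau=\vartheta+\Lambda/\Gamma$ and $\Lambda$ is standard logistic. Hence $m=n\E\varphi(\tau/r)$ for $r>0$, and $m$ increases with $r$. In the next lemma we also allow $\Gamma=\infty$, that is, $f=\Theta$.

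\begin{lemma}\label{le:unif}
Let $n$ be large and the disorder Gaussian. With probability tending to one as $P\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] We have $\|a\|\le2\sqrt n$. Every submatrix with $j$ rows has squared norm at most $CL\max(j/P,L)$.
\item[(ii)] For every intersection $D$ of two half-spaces, with $p=\mathbb P(a_1\in D)$,
\[
\big|P^{-1}\#\{i:a_i\in D\}-np\big|\le C\big(\sqrt{npL}+L\big).
\]
\item[(iii)] For all $x$, $\vartheta$ and $\Gamma$, with $r=|x|/\sqrt P$ and the convention $x/r=0$ at $x=0$,
\[
|\nabla V(x)-m\,x/r|\le\cE\sqrt P,\qquad\sum_if(1-f)(a_i\cdot x-\vartheta)\le\cE^2P .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A standard Gaussian $j\times P$ matrix has norm above $\sqrt j+\sqrt P+t$ with probability at most $e^{-t^2/2}$ \cite{ds}. This gives the bound on $\|a\|$. For $j\ge LP$ there are at most $e^{jL}$ sets of $j$ rows. Taking $t=2\sqrt{jL}$ and a union bound completes (i).

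For (ii) we use the relative Vapnik--Chervonenkis inequalities \cite[Section 5.1]{bbl}. Consider $N$ independent samples and a class of sets with growth function $\mathcal S$. With probability at least $1-8e^{-t}$, every empirical frequency differs from its probability $p$ by at most $C(\sqrt{p\alpha}+\alpha)$, where $\alpha=(\log\mathcal S(2N)+t)/N$. For our class, Sauer's lemma gives $\log\mathcal S(2N_s)\le CPL$. Take $t=P$.

For (iii), first let $f=\Theta$. For a unit vector $v$, put $G_i=\sqrt P\,a_i\cdot v$. We must compare $P^{-1}\sum_iG_i1_{a_i\cdot x>\vartheta}$ with its mean, which is $m\,v\cdot x/|x|$ up to $O(1/P)$. The variable $G_i$ clipped at $\pm2\sqrt L$ equals
\[
\int_0^{2\sqrt L}\big(1_{G_i>t}-1_{G_i<-t}\big)\,dt .
\]
By (ii), the clipped sum deviates from its mean by at most $C\sqrt L(\sqrt{ML}+L)$. Again by (ii), at most $CLP$ rows are clipped. By (i) and Cauchy--Schwarz, the remainder contributes at most $CL^{3/2}$, and its mean is at most $1$. The term $\omega$ has norm at most $C\sqrt P$.

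For finite $\Gamma$, average over $\tau$ and use Jensen's inequality. Finally, (ii) gives $\sum_if\le(2M+CL)P$, which implies the second bound.
\end{proof}

Apply the lemma to $X_t$ and let $P\to\infty$. For every schedule,
\begin{equation}\label{eq:ws}
|w-mr|\le\cE r,\qquad|S[s]-m|\le2\cE .
\end{equation}
For the game itself, $s=\sigma=S[\sigma]$. Since $b(b-2)=2\rho$, equation (\ref{eq:ito}) becomes
\begin{equation}\label{eq:rad}
(r^2)'=Q(r,m)+O\big(\cE(r+m+\cE)\big),
\end{equation}
where
\[
Q(r,m)=m^2-2mr-2\rho r^2=(m-br)\big(m+(b-2)r\big).
\]

We need a few elementary bounds for $\Gamma\ge1$. Always $\cE\le CL\sqrt n$. Since $\mathbb P(Z>\zeta)\le2\varphi(\zeta)$ for $\zeta\ge0$, we have $M\le2m+ne^{-\vartheta}$ for $\vartheta\ge0$. Therefore
\begin{equation}\label{eq:E}
\cE\le C\big(L\sqrt m+L^{3/2}\big)\qquad\text{if }\vartheta\ge L .
\end{equation}
The Lipschitz bound on $\varphi$ gives
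\begin{equation}\label{eq:m2}
|m-n\varphi(\vartheta/r)|\le n/r .
\end{equation}
The density of $\tau$ is at most $e^{-\sqrt n}$ below $\vartheta-\sqrt n$, so
\begin{equation}\label{eq:m1}
\frac mr\le n\sup_{\tau\ge\vartheta-\sqrt n}\frac{\varphi(\tau/r)}r+ne^{-\sqrt n}.
\end{equation}

\subsection{The calm state}\label{sec:calm}

\begin{proof}[Proof of Theorem \ref{th:phase}(a)]
Suppose that at some time
\begin{equation}\label{eq:sub}
\vartheta\ge L\qquad\text{and}\qquad m\le(1-c)\,br .
\end{equation}
Then $Q\le-2crm$ and $m\le3r$. If also $m\ge KL^2$ with $K\ge1$, then (\ref{eq:E}) gives $\cE\le Cm/\sqrt K$. For a sufficiently large constant $K$, equation (\ref{eq:rad}) then gives $(r^2)'\le-crm\le-1$.

We check that (\ref{eq:sub}) holds for all large $t$. First let $\lambda>1$. Eventually $|\vartheta-\theta|\le1$. Since $\sup_r\varphi(\tau/r)/r=\varphi(1)/\tau$ for $\tau>0$, the bound (\ref{eq:m1}) gives $m/r\le b/\lambda+o(1)$, whatever the value of $r$.

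Now let $\lambda<1$. Then $\vartheta(t)\in[c_1n,C_1n]$ at all times, for some constants $c_1,C_1$. By (\ref{eq:m1}) there is a constant $c_0>0$ such that $m\le r\le br/2$ whenever $r\le c_0n$. At $r=c_0n$ we have $m\ge cn$ by (\ref{eq:m2}), so $(r^2)'<0$. Thus $r$, which starts below $c_0n$, never exceeds this value, and (\ref{eq:sub}) holds throughout.

In both cases, let $r_1$ be the radius at which $m=2KL^2$ when $\vartheta=\theta$. For large $t$, the inequality $r\ge r_1$ implies $m\ge KL^2$ and hence $(r^2)'\le-1$. So eventually $r\le r_1$, and $\limsup_t m\le2KL^2$. Now (\ref{eq:ws}) and (\ref{eq:E}) give $\limsup_t\sigma\le CL^2$.
\end{proof}

We note for later use that $r_1=o(n)$, by (\ref{eq:m2}).

\subsection{The turbulent state}

\begin{proof}[Proof of Theorem \ref{th:phase}(b)]
The threshold $\vartheta(t)=\theta(1-e^{-\rho t})$ now rises from zero. We first show that $r$ keeps up with it. The function $g=r^2-\vartheta^2$ is continuously differentiable, and $g(0)=0$. At any zero of $g$, equation (\ref{eq:ito}) gives
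\[
g'=\sigma^2-2w-2\rho\theta\vartheta\ge\sigma^2-4n\vartheta ,
\]
because $w\le(m+\cE)r\le n\vartheta$ and $\theta\le n$. We claim that $g'>0$ there, and distinguish three cases.

If $\Gamma\vartheta\le1/40$, then $4n\vartheta\le n/10$. By $\|a\|\le2\sqrt n$ and Chebyshev's inequality, asymptotically at least 99 per cent of the speculators have $\Gamma|u_i|\le1$. Their decision noise alone gives $\sigma^2\ge0.19\,n$.

If $\Gamma\vartheta>1/40$ and $\vartheta\le\sqrt n$, then $m=n\E\varphi(1+\Lambda/(\Gamma\vartheta))\ge cn$. Hence $\sigma^2\ge cn^2>4n\vartheta$.

If $\vartheta>\sqrt n$, then $m=n\varphi(1)+O(\sqrt n)$ by (\ref{eq:m2}). Using $\vartheta\le\theta$ and $b\theta=\lambda n\varphi(1)$, we find
\[
g'\ge Q(\theta,n\varphi(1))-o(n^2)\ge(1-\lambda)n^2\varphi(1)^2-o(n^2)>0 .
\]

The claim follows, so $r\ge\vartheta$ at all times. For large $t$ we therefore have $\zeta=\theta/r\le1+o(1)$ and $m=n\varphi(\zeta)+O(1)$. Equation (\ref{eq:rad}) reads
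\[
(r^2)'=\frac n\zeta\big(\zeta\varphi(\zeta)-\lambda\varphi(1)\big)\big(n\varphi(\zeta)+(b-2)r\big)+O\big(L\sqrt n\,(n+r)\big).
\]
The function $\zeta\varphi(\zeta)$ increases strictly on $[0,1]$. Fix a small $\delta>0$. If $|\zeta-z|\ge\delta$, the first term has the sign of $\zeta-z$ and modulus at least $c_\delta\,n(n+r)$. For large $n$ it dominates the error. So eventually $|\zeta-z|\le\delta$, and then $|\sigma/n-\varphi(z)|\le\delta$ by (\ref{eq:ws}).
\end{proof}

\subsection{Convergence on the two branches}

\begin{proof}[Proof of Theorem \ref{th:phase}(c)]
We verify the hypothesis of Lemma \ref{le:conv}. Events whose probability vanishes as $P\to\infty$ do not affect the expectations below, because all normalised quantities have bounded moments.

\emph{Calm branch.} Take $I=[0,CL^2]$, and take $t_0$ so large that $\sigma\in I$ and $|\vartheta-\theta|\le1$ from then on. By (\ref{eq:E}), $\cE-m\le CL^2$. So (\ref{eq:ito}) and (\ref{eq:ws}) give, for admissible schedules,
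\[
(r^2)'\le CL^4+CL^2r-2\rho r^2 .
\]
After enlarging $t_0$, we have $r\le CL^2/\rho\le Cn/L$ for all admissible schedules and all $t\ge t_0$.

The diffusion without speculator $1$ is independent of $a_1$ and stays within $|a_1|/\rho$ of $X$. In the limit, $a_1\cdot X_t$ is therefore within $1/\rho\le n/L^3$ of an $N(0,r^2)$ variable. Since $\theta\ge cn$, it follows that $\limsup_P\E f(u_1)\le e^{-cL^2}$, which is smaller than any power of $n$.

Now $\nabla V=\omega+a^Tf(u)$, so $S[s]^2=n_p+o(1)$. Also $c_i=a_i\cdot\omega+(aa^Tf(u))_i+O(1)$, where $a_i\cdot\omega$ has bounded fourth moment. Using $f'\le\Gamma f$, $\|a\|\le2\sqrt n$ and Cauchy--Schwarz, we obtain $\cK[s]=o(1)$. As $n_p>0$, Lemma \ref{le:conv} applies.

\emph{Turbulent branch.} Fix a small $\delta>0$, and put $I=[n(\varphi(z)-\delta),n(\varphi(z)+\delta)]$ and $r_*=\theta/z=n\varphi(z)/b$. Choose $t_0$ so that $\sigma\in I$, $|\theta/r-z|\le\delta$ and $|\vartheta-\theta|\le1$ for $t\ge t_0-1$. For an admissible schedule and $r$ near $r_*$,
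\[
(r^2)'=s^2-\Psi(r)+o(n^2),\qquad\Psi(r)=2\rho r^2+2nr\varphi(\theta/r).
\]
Here $\Psi(r_*)=n^2\varphi(z)^2$ and $\Psi'\ge cn$. Hence $|r-r_*|\le C\delta n$ for all $t\ge t_0-1$. It follows that $S[s]=n(\varphi(z)+O(\delta))$ and $\beta:=m/r=b+O(\delta)$. By Lemma \ref{le:unif}(iii),
\begin{equation}\label{eq:W}
\nabla V_t(X_t)=\beta X_t+W,\qquad|W|^2\le CL^2nP .
\end{equation}

We next bound the Hessian. If $|x|\ge cn\sqrt P$, then by Lemma \ref{le:unif}(ii) at most $CLP$ speculators have $|u_i|\le2L$. The others have $f'(u_i)\le n^{-2}$. So Lemma \ref{le:unif}(i) gives
\begin{equation}\label{eq:hess}
\|\cH\|\le C\Gamma L^2 .
\end{equation}

For the trace of $\cH$ we need the sharp constant. Put $h=n^{-3/4}$ and $Y=B_t-B_{t-h}$. Let $J(t,t')$ be the Jacobian of the flow of (\ref{eq:sde}), so that $\partial_tJ=-(\rho+\cH)J$ and $\|J\|\le1$. Define
\[
G=\int_{t-h}^ts(t')J(t,t')\,dt',\qquad k=\int_{t-h}^ts(t')\,dt'\ge cnh .
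\]
By (\ref{eq:hess}), $\|G-k\,\mathrm{Id}\|\le Ckh\Gamma L^2=o(k)$. Gaussian integration by parts gives
\[
\E\,[\nabla V_t(X_t)\cdot Y]=\E\tr(\cH G),\qquad\E\,[X_t\cdot Y]=\E\tr G\le kP .
\]
Also $|\E\,W\cdot Y|\le CL\sqrt{nh}\,P=o(k)P$. Multiply (\ref{eq:W}) by $Y$ and use $\cH\ge0$. Since $|a_i|\to1$ uniformly in $i$, we obtain
\[
\limsup_{P}\frac1P\,\E\sum_if'(u_i)=\limsup_P\frac{\E\tr\cH}P\le\beta+o(1)=b+O(\delta).
\]

Finally, write $c_i=\beta\vartheta+\beta u_i+a_i\cdot W+(\frac12-f(u_i))$. We estimate each term in the weighted $L^2$ norm that defines $\sqrt{\cK}$.
\begin{itemize}
\item The first has norm at most $n\big(\sqrt b\,z\varphi(z)+O(\delta)\big)$, because $b\theta=nz\varphi(z)$.
\item The second has norm $O(\sqrt n)$, because $u^2f'(u)\le C$.
\item The third has norm at most $CL^2\sqrt{\Gamma n}=o(n)$, by (\ref{eq:W}) and (\ref{eq:hess}).
\item The fourth has norm $O(1)$.
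\end{itemize}
Thus $\cK[s]\le(bz^2+O(\delta))\,S[s]^2$.

If $\lambda\le0.97$, then $z^2<0.7$ and $bz^2<0.7(1+\sqrt3)<1.92$. If $\rho\le1-z^2$, then $b\le2+\rho$ gives $bz^2\le(3-z^2)z^2<2$. In either case Lemma \ref{le:conv} applies once $\delta$ is small enough in terms of $\lambda$ and $n_p$.
\end{proof}

\subsection{Hysteresis}

A temporary increase in the cost of trading calms the market permanently.

\begin{corollary}
Fix $0<\lambda<1<\lambda'$. Let $n$ be large in terms of $\lambda$, $\lambda'$ and $n_p$, and let $0<\rho\le1$ and $1\le\Gamma<\infty$. Run the game from $u_0=0$ at $\eps=\lambda\eps_c$ for any length of time. Then raise $\eps$ to $\lambda'\eps_c$ for a sufficiently long finite time, and restore its old value. Afterwards $\limsup_t\sigma(t)^2=O(\log^4n)$.
\end{corollary}

\begin{proof}
Now $\vartheta'=\eps(t)-\rho\vartheta$. Proposition \ref{pr:limit} and (\ref{eq:rad}) used only that $\vartheta$ is bounded and Lipschitz, so they remain valid. The argument of Section \ref{sec:calm} for $\lambda'>1$ does not depend on the initial radius. It brings $r$ down to $o(n)$, while $\vartheta$ approaches $\lambda'\eps_c/\rho$. Once $\eps$ is restored, $\vartheta$ stays between two positive multiples of $n$, and $r$ starts below $c_0n$. The argument for $\lambda<1$ then applies.
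\end{proof}

\section{The batch game with memory loss}\label{sec:batch}

The deterministic batch game is defined for $t=0,1,2,\dots$ by
\begin{equation}
u(t+1)=(1-\rho)u(t)-a\bar A(t)-\eps,\qquad\bar A(t)=\omega+a^T\Theta(u(t)),
\end{equation}
and its volatility is $\sigma_P(t)^2=|\bar A(t)|^2/P$. This is the conventional model of \cite{brg}, whose scores and $\eps$ are ours multiplied by $2/(n+n_p)$. We start from
\[
u_i(0)=-\theta+r_0\sum_\mu a_{i\mu},\qquad r_0\ge0 .
\]
These are the scores left behind by an earlier spell of one-sided bids. We keep the definitions (\ref{eq:crit}) and (\ref{eq:z}), but now with
\[
b=2-\rho .
\]
In the units of \cite{brg}, the threshold tends to $2\rho/((2-\rho)\sqrt{2\pi e})$ as $n\to\infty$.

\begin{theorem}\label{th:batch}
Fix $n_p\ge0$ and $\lambda>0$ with $\lambda\ne1$. There are positive $c$, $C$ and $n_0$ such that, for $n\ge n_0$ and $0<\rho\le1$, the volatility has a deterministic limit $\sigma(t)^2$ as $P\to\infty$, with the following properties.
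\begin{enumerate}
\item[(a)] If $\lambda>1$, or if $\lambda<1$ and $r_0\le cn$, then $\limsup_t\sigma(t)^2\le C\log^4n$.
\item[(b)] If $\lambda<1$ and $|r_0-\theta/z|\le cn$, then $\limsup_t|\sigma(t)-n\varphi(z)|\le C\sqrt n\log n$.
\end{enumerate}
For Gaussian disorder, the same bounds hold for $\sigma_P$ with $t\to\infty$ at fixed $P$, with probability tending to one as $P\to\infty$.
\end{theorem}

\begin{proof}
We have $u=ax-\theta$, where $x_\mu(0)=r_0$ and $x(t+1)=(1-\rho)x(t)-\bar A(t)$.

\emph{Gaussian disorder.} Work on the event of Lemma \ref{le:unif}. With $r=|x(t)|/\sqrt P$ and $m=n\varphi(\theta/r)$, we have at all times
\[
\Big|\,r(t+1)-|(1-\rho)r-m|\,\Big|\le\cE,\qquad|\sigma_P(t)-m|\le\cE .
\]

For (a), the inequality $m\le(1-c)br$ holds for every $r$ if $\lambda>1$. If $\lambda<1$, it holds for $r\le c_0n$ with a small constant $c_0$. It implies $|(1-\rho)r-m|\le r-cm$, as one sees by considering the two signs separately. Then (\ref{eq:E}) gives
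\[
r(t+1)\le r-cm/2+CL^2 .
\]
Let $r_1=o(n)$ be the radius at which $m=KL^2$, for a large constant $K$. Above $r_1$ the radius falls by at least $1$ in each step. From below $r_1$ it cannot jump beyond $r_1+CL^2$. So the region $r\le c_0n$ is invariant, and eventually $r\le r_1+CL^2$. Since $m$ is $C$-Lipschitz in $r$, this proves (a).

For (b), the map $r\mapsto m-(1-\rho)r$ fixes $r_*=\theta/z$. Its slope there is $1-b(1-z^2)$, which lies in $[2z^2-1,z^2]\subset(-1,1)$. Its second derivative near $r_*$ is $O(1/n)$. Within a distance $cn$ of $r_*$ we therefore have
\[
|r(t+1)-r_*|\le(1-c)|r(t)-r_*|+CL\sqrt n ,
\]
which proves (b).

\emph{Binary disorder.} Fix $n$ and a horizon $t_1$. Constants may now depend on both. At step $t$, replace $\Theta$ by a smooth function $\Theta_t$ with values in $[0,1]$ that agrees with $\Theta$ outside $(-\delta_t,\delta_t)$. We take $\delta_0\le\delta_1\le\dots\le\delta_{t_1}\le1$. The smoothed game has the form (\ref{eq:gfom}), so its volatility has the same limit for binary and Gaussian disorder.

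In its scalar process, let $r_t^2=\E(X^t)^2$ and $p_t=\mathbb P(|Y^t-\theta|\le\delta_t)$. Suppose that no earlier $Y^j$ lies within $\delta_j$ of $\theta$. Then by (\ref{eq:se}), $Y^t-\eta^t$ takes one of at most $2^t$ deterministic values. Hence $p_t\le\sum_{j<t}p_j+2^t\delta_t/r_t$.

On the other hand, $\|a\|\le2\sqrt n$ gives $\E(Y^t)^2\le4r_t^2$, and so $p_t\le r_t^2$ by Chebyshev's inequality. Taking the better of the two bounds, induction gives $p_t\le C\delta_t^{2/3}$.

For either disorder, let $d_t\sqrt P$ be the distance between the vectors $x(t)$ of the true and the smoothed game. A speculator's decisions in the two games can differ only if the smoothed score lies in $[-\delta_t,\delta_t]$, or if the two scores differ by more than $\delta_t$. Consequently both $d_{t+1}$ and the difference between the two values of $\sigma_P(t)$ are at most
\[
C\big(\delta_t^{1/3}+d_t/\delta_t\big),
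\]
up to terms that vanish as $P\to\infty$.

We have $d_0=0$. Choose $\delta_{t_1}$ small, then $\delta_{t_1-1}$ much smaller, and so on. This makes all the errors as small as we wish. So $\sigma_P(t)$ has a deterministic limit, which is the same for both kinds of disorder and obeys the Gaussian bounds.
\end{proof}

\section{Concluding remarks}

In a crowded GCMG with discounting, every agent forgets its initial score, but the market remembers whether it has been turbulent. The mechanism is visible in the threshold $\vartheta$. Without discounting it grows like $\eps t$ without bound. With discounting it saturates at $\eps/\rho$. Fluctuations of that size keep a finite fraction of the speculators trading, and these regenerate the fluctuations.

For slow forgetting, the turbulent state appears at $\rho\simeq2\sqrt{2\pi e}\,\eps/n\approx8.3\,\eps/n$. At $n=20$ and $\eps=0.01$ this is about $0.004$. The simulations of \cite{finitemem} at these values show changes in the distribution of returns for loss rates between $0.001$ and $0.004$. They use only $P=20$ patterns, so the agreement is no more than suggestive.

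Several points are not proved here. The location of the transition is exact only to leading order in $n$. Convergence of the volatility is open outside the ranges of Lemma \ref{le:conv} and Theorem \ref{th:phase}(c), and we have not classified the solutions of (\ref{eq:s1})--(\ref{eq:s3}). Parts (a) and (b) of Theorem \ref{th:phase} are uniform in $\Gamma$, so they survive the limit $\Gamma\to\infty$ taken after $P\to\infty$. They do not cover the on-line game with $\Gamma=\infty$ at finite $P$. Finally, a finite on-line game may switch between the two states, and we have not estimated the switching times. These may explain the long delays before the onset of large fluctuations reported in \cite{challenge}.

\end{document}
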